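\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}

\title{A Short Mass-Balance Proof of Monotonicity for Classical Solutions of Dissipative Network Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the monotone order propagation theorem of Misra, Vuffray and Zlotnik for dissipative flows on a finite network with nodal actuators. The theorem states that two classical solutions with the same actuator settings and ordered initial densities remain ordered, provided that at each node either the injections or the densities are ordered in the same way. The original proof excludes first crossing points for a perturbed system and then removes the perturbation. We instead integrate the continuity equation over the set where the order fails, and observe that the excess mass there cannot grow. The argument requires a dissipation function that is nondecreasing in the density gradient and actuators that are increasing in the density. It needs no differentiability of either, and no hypothesis of uniqueness or of stability under perturbation. The same balance proves the steady-state monotonicity theorem when the edge equations have unique solutions and each connected component contains a node with ordered densities.
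\end{abstract}

\section{Introduction}\label{sec:intro}

The operator of a pipeline network must schedule compressors before the withdrawals of its customers are known, and the schedule has to keep the density within limits for every plausible withdrawal profile. This infinite family of constraints becomes manageable if the density depends monotonically on the injections. For a given initial state and interval uncertainty, it is then enough to check the highest and the lowest injections.

Misra, Vuffray and Zlotnik established this monotone dependence for a broad class of nonlinear parabolic partial differential equations (PDEs) on metric graphs. It is the main result of their study \cite[Theorem~2]{mvz}, and first appeared in their work with Chertkov \cite{mvzc}. Both papers use the same crossing point argument, which is the only proof we know in this generality. It rests on four lemmas, and on the assumption that solutions of an auxiliary perturbed system converge to those of the original one.

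In this paper we prove the theorem by a single mass balance. Consider the region where the solution that ought to be smaller is in fact larger. On the boundary of this region the two densities agree and their gradients are ordered, so excess mass can only flow out. At a node inside the region the injections are ordered, so no excess mass is supplied. The excess mass is zero initially, and therefore stays zero. The complete proof follows these steps, using only the fundamental theorem of calculus and basic Lebesgue integration.

Estimating the positive part of a difference of solutions is a classical method, and the division into intervals of constant sign is due to Keyfitz \cite{quinn} in the setting of conservation laws. Our contribution is to show that this elementary form of the method handles general dissipation functions and time-dependent actuators directly. It proves the whole theorem, under fewer hypotheses.

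Section~\ref{sec:background} reviews the physical model and earlier work. Section~\ref{sec:formulation} gives the equations, and Section~\ref{sec:results} states the transient and steady-state theorems. In Section~\ref{sec:discussion} we compare proofs and record two consequences, and Section~\ref{sec:conclusions} concludes. The theorems are proved in Appendices~\ref{app:pde} and~\ref{app:ss}.

\section{Motivation and Background}\label{sec:background}

\subsection{Gas Flow in Pipelines}

When inertia is neglected, the density $\rho$ and mass flux $\phi$ of isothermal gas in a horizontal pipe obey
\begin{align*}
\partial_t\rho+\partial_x\phi=0,\qquad
\rho\,\partial_x\gamma(\rho)=-\kappa\,\phi|\phi|,
\end{align*}
where $\gamma$ is the pressure law, with $\gamma'>0$, and $\kappa>0$ measures friction. Solving for the flux gives $\phi=-f(\rho,\partial_x\rho)$ with
\begin{align}
f(u,v)=\operatorname{sgn}(v)\sqrt{u\,\gamma'(u)\,|v|/\kappa}.\label{eq:gas}
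\end{align}
For $u>0$ this function is increasing in $v$, but it is not differentiable at $v=0$. Compressors, in turn, make the density jump at the nodes. It is therefore useful to have a proof that neither differentiates $f$ nor requires continuity across nodes.

\subsection{Monotonicity of Network Flows}

Vuffray, Misra and Chertkov \cite{vmc} proved monotonicity of steady dissipative flows and applied it to robust optimization. Transient flows were treated after spatial discretization in \cite{zmvc}, and at the PDE level in \cite{mvzc}. These results were unified and extended in \cite{mvz}. Monotonicity has since been used in expansion planning \cite{smzb} and examined for gas mixtures \cite{bkz}.

\subsection{Comparison Principles in $L^1$}

The relation between mass conservation, order preservation and $L^1$ contraction is well known \cite{ct}. Keyfitz \cite{quinn} proved contraction for piecewise smooth solutions of a scalar conservation law by integrating between the sign changes of their difference; see also \cite{lax}. For nonlinear diffusion, one usually tests the equation with an approximation of the sign function \cite{al,vazquez}. Egger and Giesselmann \cite{eg} review the corresponding uniqueness theory for gas transport.

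On networks, Como, Lovisari and Savla \cite{cls} derived an $\ell_1$ contraction principle for monotone flow models governed by ordinary differential equations. The closest PDE work is that of Maz\'on and Toledo \cite{mt}, who prove existence and uniqueness for doubly nonlinear $p$-Laplacian equations on metric graphs with prescribed nodal fluxes. They bound the positive part of a difference of solutions of the associated elliptic problem by using truncated test functions \cite[Theorem~3.8]{mt}, and treat the evolution by nonlinear semigroup theory. Their theory covers weak solutions, which we do not consider, but their model does not include general dissipation functions or time-dependent actuators. None of the results cited in this section is used in our proofs.

\section{Dissipative Flows on Metric Graphs}\label{sec:formulation}

We use the model and notation of \cite{mvz}. The network is a finite directed graph with nodes $\cV$ and edges $\cE\subset\cV\times\cV$. The edge $(i,j)$ is identified with an interval $I_{ij}=[0,L_{ij}]$ of positive length. Its end $0$ is attached to $i$, and its end $L_{ij}$ is attached to $j$. We write $\partial_+j=\{i:(i,j)\in\cE\}$, $\partial_-j=\{k:(j,k)\in\cE\}$ and $z^+=\max(z,0)$.

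\subsection{Transient Dynamics}

Each edge carries a density $\rho_{ij}(t,x)\geq0$ and a flow $\phi_{ij}(t,x)$, which satisfy the continuity and dissipation equations
\begin{align}
\partial_t\rho_{ij}+\partial_x\phi_{ij}&=0,\label{eq:cont}\\
\phi_{ij}+f_{ij}(t,\rho_{ij},\partial_x\rho_{ij})&=0\label{eq:diss}
\end{align}
on $[0,T]\times I_{ij}$. Each node $j$ has a density $\rho_j(t)\geq0$ and an injection $q_j(t)$. Mass is conserved at the nodes:
\begin{align}
q_j(t)=\sum_{k\in\partial_-j}\phi_{jk}(t,0)-\sum_{i\in\partial_+j}\phi_{ij}(t,L_{ij}).\label{eq:kirch}
\end{align}
The actuators are described by compatibility functions $\underline{\alpha}_{ij}$ and $\overline{\alpha}_{ij}$, which determine the densities at the ends of an edge:
\begin{align}
\begin{aligned}
\rho_{ij}(t,0)&=\underline{\alpha}_{ij}(t,\rho_i(t)),\\
\rho_{ij}(t,L_{ij})&=\overline{\alpha}_{ij}(t,\rho_j(t)).
\end{aligned}\label{eq:comp}
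\end{align}
A solution is called \emph{classical} if $\rho_{ij}\in C^1([0,T]\times I_{ij})$, if $\phi_{ij}(t,\cdot)\in C^1(I_{ij})$ for each $t$, and if \eqref{eq:cont}--\eqref{eq:comp} hold pointwise. Two solutions under comparison are marked by superscripts $(1)$ and $(2)$. They always share the functions $f_{ij}$, $\underline{\alpha}_{ij}$ and $\overline{\alpha}_{ij}$.

\subsection{Steady State}

Suppose that the dissipation and compatibility functions do not depend on $t$. A \emph{steady state} is then a classical solution that does not depend on $t$. By \eqref{eq:cont}, its flow is constant along each edge.

\section{Order Preservation Properties}\label{sec:results}

Both theorems use the following structural conditions.

\begin{assumption}\label{as:mono}
For every edge $(i,j)\in\cE$ and every $t\in[0,T]$:
\begin{itemize}
\item[(i)] the function $v\mapsto f_{ij}(t,u,v)$ is nondecreasing on $\bR$ for each $u\geq0$;
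\item[(ii)] the functions $\underline{\alpha}_{ij}(t,\cdot)$ and $\overline{\alpha}_{ij}(t,\cdot)$ are strictly increasing on $[0,\infty)$.
\end{itemize}
\end{assumption}

\subsection{Transient Result}

\begin{theorem}\label{thm:pde}
Let Assumption~\ref{as:mono} hold and let $t_0\in[0,T]$. Consider two classical solutions with $\rho^{(1)}_{ij}(0,\cdot)\geq\rho^{(2)}_{ij}(0,\cdot)$ on every edge. Suppose that for each $j\in\cV$ and each $t\in[0,t_0]$,
\begin{align}
q_j^{(1)}(t)\geq q_j^{(2)}(t)\quad\text{or}\quad\rho_j^{(1)}(t)\geq\rho_j^{(2)}(t).\label{eq:alt}
\end{align}
Then $\rho^{(1)}_{ij}\geq\rho^{(2)}_{ij}$ on $[0,t_0]\times I_{ij}$ for every $(i,j)\in\cE$.
\end{theorem}

Theorem~\ref{thm:pde} contains \cite[Theorem~2]{mvz}. In that theorem the solutions are twice continuously differentiable and $f_{ij}$ is strictly increasing in $v$. The first alternative in \eqref{eq:alt} is imposed on a fixed set $\cS\subseteq\cV$, and the second on its complement. The compatibility functions are continuous on $[0,\infty)$ and increasing at positive densities, strictly so according to \cite[Appendix~B]{mvz}, which gives Assumption~\ref{as:mono}(ii). Remark~\ref{rem:weak} shows that Theorem~\ref{thm:pde} holds even if they are only nondecreasing. The uniqueness and perturbation hypotheses in \cite[Assumption~2(iii)--(iv)]{mvz} are not needed.

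\subsection{Steady-State Result}

In the steady state we also need the uniqueness part of \cite[Assumption~1]{mvz}.

\begin{assumption}\label{as:ode}
For every edge $(i,j)$ and every constant $\phi_0$, two nonnegative $C^1$ solutions of $f_{ij}(\rho,\partial_x\rho)+\phi_0=0$ on $I_{ij}$ that agree at one point agree on all of $I_{ij}$.
\end{assumption}

\begin{theorem}\label{thm:ss}
Let Assumptions~\ref{as:mono} and~\ref{as:ode} hold, and consider two steady states that satisfy \eqref{eq:alt} at every node. Suppose that each connected component of the underlying undirected graph contains a node $j$ with $\rho_j^{(1)}\geq\rho_j^{(2)}$. Then $\rho^{(1)}\geq\rho^{(2)}$ at every node and at every point of every edge.
\end{theorem}

This is \cite[Theorem~1]{mvz} with the condition on components made explicit. The proof given there also uses this condition, since it follows a path that starts at a node with ordered densities. The condition cannot be omitted. On a single edge with $f(u,v)=v$, identity compatibility functions and zero injections, every constant density is a steady state.

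\section{Discussion and Applications}\label{sec:discussion}

\subsection{Comparison with Earlier Arguments}

The proof in \cite{mvz,mvzc} raises one solution by adding a source $\epsilon$ and increasing its initial density by $\epsilon$. One lemma excludes a first crossing inside an edge, by differentiating $f_{ij}$ and comparing second derivatives of the densities. A second transfers a crossing between the edges at a node, and a third excludes crossings at nodes. A fourth compares the perturbed solution with the unperturbed one. The limit $\epsilon\to0$ is then taken by assumption.

The proof in Appendix~\ref{app:pde} involves only the two given solutions. It has no first crossing time, no second derivatives and no small parameter. The function $f_{ij}$ is evaluated only at points where the two densities coincide, so its dependence on time and density plays no role. In particular, Theorem~\ref{thm:pde} applies to classical solutions for the gas law \eqref{eq:gas} even where the flow vanishes or reverses.

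The proof is also more direct than an adaptation of the test function method. A smoothed sign of $\rho^{(2)}-\rho^{(1)}$ compares values of $f_{ij}$ at unequal densities, and it takes different values on the edges meeting at an actuated node. Both effects produce error terms that must be shown to vanish in a limit. Neither arises when one integrates over the exact set where the order fails.

\subsection{Nodal Crossings and Stability}

Suppose that Assumption~\ref{as:mono} holds and that two initially ordered classical solutions are out of order at some point of an edge at time $t_0$. By Theorem~\ref{thm:pde}, there are a node $j$ and a time $t\leq t_0$ with
\begin{align*}
\rho_j^{(1)}(t)<\rho_j^{(2)}(t)\quad\text{and}\quad q_j^{(1)}(t)<q_j^{(2)}(t).
\end{align*}
This recovers the conclusion of \cite{mvz} that order is first lost at a node, on which the monitoring policy of that paper is based.

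When the data are not ordered, the proof still bounds the \emph{excess mass}
\begin{align}
M(t)=\sum_{(i,j)\in\cE}\int_{I_{ij}}\big(\rho^{(2)}_{ij}(t,x)-\rho^{(1)}_{ij}(t,x)\big)^+\rd x.\label{eq:M}
\end{align}

\begin{corollary}\label{cor:l1}
Let Assumption~\ref{as:mono} hold, and let $\cS\subseteq\cV$ and $\tau\in[0,T]$. If two classical solutions with continuous injections satisfy $\rho_j^{(1)}\geq\rho_j^{(2)}$ on $[0,\tau]$ for all $j\notin\cS$, then
\begin{align*}
M(\tau)\leq M(0)+\sum_{j\in\cS}\int_0^\tau\big(q_j^{(2)}-q_j^{(1)}\big)^+\rd t.
\end{align*}
\end{corollary}

\begin{proof}
Relations \eqref{eq:balance} and \eqref{eq:time} in Appendix~\ref{app:pde} are derived without any ordering of the data. Combine them, noting that $\cP(t)\subseteq\cS$ for $t\in[0,\tau]$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For classical solutions, monotone order propagation on a network follows from conservation of mass, monotonicity of the dissipation function in the gradient, and monotonicity of the actuators. One balance gives the transient theorem and a stability estimate. With the additional conditions of Theorem~\ref{thm:ss}, it gives the steady-state theorem as well. As in \cite{mvz}, the existence of classical solutions is taken as given. We have not revisited the separate theorem of that paper on spatial discretization.

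\appendices

\section{Proof of Theorem~\ref{thm:pde}}\label{app:pde}

\begin{proof}
On each edge put $w=\rho^{(2)}-\rho^{(1)}$ and $\psi=\phi^{(2)}-\phi^{(1)}$, omitting the edge subscripts. Fix $t\in[0,t_0]$. The open set $\{x\in(0,L):w(t,x)>0\}$ has at most countably many components $(a,b)$, which we call \emph{excess intervals}. For each of them, \eqref{eq:cont} gives
\begin{align}
\int_a^b\partial_tw\rd x=\psi(a)-\psi(b).\label{eq:ftc}
\end{align}
We assign the term $\psi(a)$ to the endpoint $a$ and the term $-\psi(b)$ to the endpoint $b$. By continuity, $w\geq0$ at every endpoint.

\smallskip
\emph{Case 1: endpoints where $w=0$.} If $w(a)=0$, the two densities have a common value $u$ at $a$. Moreover $\partial_xw(a)\geq0$, because $w>0$ on $(a,b)$. By \eqref{eq:diss} and Assumption~\ref{as:mono}(i),
\begin{align}
\psi(a)=f\big(t,u,\partial_x\rho^{(1)}(a)\big)-f\big(t,u,\partial_x\rho^{(2)}(a)\big)\leq0.\label{eq:sign}
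\end{align}
If $w(b)=0$, then $\partial_xw(b)\leq0$, and the same formula gives $-\psi(b)\leq0$.

\smallskip
\emph{Case 2: endpoints where $w>0$.} These are exactly the edge ends at which $w>0$, and each is an endpoint of exactly one excess interval. By \eqref{eq:comp} and Assumption~\ref{as:mono}(ii), an edge end has $w>0$ if and only if it is attached to a node of
\begin{align*}
\cP(t)=\big\{j\in\cV:\rho_j^{(2)}(t)>\rho_j^{(1)}(t)\big\}.
\end{align*}
By \eqref{eq:kirch}, the terms of the edge ends attached to $j\in\cP(t)$ add up to $q_j^{(2)}(t)-q_j^{(1)}(t)$.

\smallskip
Now sum \eqref{eq:ftc} over the excess intervals of all edges; the sum converges absolutely because $\partial_tw$ is bounded. Discarding the nonpositive terms of Case~1 leaves the finitely many terms of Case~2, so
\begin{align}
\sum_{\cE}\int_{\{w(t,\cdot)>0\}}\partial_tw\rd x\leq\sum_{j\in\cP(t)}\big(q_j^{(2)}(t)-q_j^{(1)}(t)\big).\label{eq:balance}
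\end{align}
By \eqref{eq:alt}, the right-hand side is nonpositive.

It remains to integrate in time. For fixed $x$, the function $t\mapsto w(t,x)^+$ is Lipschitz. Wherever its derivative exists in $(0,T)$, it equals $\mathbf{1}_{\{w>0\}}\partial_tw$, since $w^+$ is at its minimum when $w\leq0$. By Fubini's theorem, the excess mass \eqref{eq:M} therefore satisfies
\begin{align}
M(\tau)=M(0)+\int_0^\tau\sum_{\cE}\int_{\{w(t,\cdot)>0\}}\partial_tw\rd x\rd t.\label{eq:time}
\end{align}
Since $M(0)=0$, we obtain $M(\tau)\leq0$ for all $\tau\in[0,t_0]$. As $w$ is continuous, $w(\tau,\cdot)\leq0$ on every edge.
\end{proof}

\begin{remark}[Saturating actuators]\label{rem:weak}
Inequality \eqref{eq:balance}, and hence Theorem~\ref{thm:pde}, remains true if the compatibility functions are only nondecreasing. In that case $w\geq0$ at the edge ends attached to $\cP(t)$, and $w\leq0$ at all other edge ends. Case~1 therefore disposes of every endpoint that is not an edge end attached to $\cP(t)$.

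To reach the right-hand side of \eqref{eq:balance}, we must then add the terms of those edge ends attached to $\cP(t)$ that are not endpoints of excess intervals. If $x=0$ is such an end, then $w\leq0$ at positive points arbitrarily close to $0$. Hence $w(0)=0$ and $\partial_xw(0)\leq0$, and the formula in \eqref{eq:sign} gives $\psi(0)\geq0$. Likewise $-\psi(L)\geq0$ if $x=L$ is such an end. Adding these terms preserves the inequality.
\end{remark}

\section{Proof of Theorem~\ref{thm:ss}}\label{app:ss}

\begin{proof}
We use the notation of Appendix~\ref{app:pde} and inequality \eqref{eq:balance}, whose derivation did not involve the initial ordering. For steady states its left-hand side is zero, while its right-hand side is nonpositive by \eqref{eq:alt}. Equality therefore holds, and every discarded term of Case~1 is zero.

Suppose that an excess interval has an endpoint with $w=0$. Then $\psi=0$ there too. On that edge, the two steady states have the same constant flow and the same density at one point. Assumption~\ref{as:ode} gives $w\equiv0$ on the edge, which is a contradiction.

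Thus every excess interval is the interior of a whole edge, with both of its nodes in $\cP$. Every edge attached to a node of $\cP$ contains an excess interval, so $\cP$ is a union of connected components. Each component has a node outside $\cP$ by hypothesis. Hence $\cP$ is empty and there are no excess intervals, which proves the ordering at the nodes and on the edges.
\end{proof}

\end{document}
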